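# On the Value of Depth in Hierarchical Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical Aggregation (HAG) speeds up Graph Neural Networks by sharing up to $k$ intermediate aggregates, each with $d$ inputs. Porter and Wootters found experimentally that one layer of intermediate nodes saves almost as much computation as many layers. We ask how much the extra layers can be worth in the worst case.

For every $d$, we show that one layer always achieves half of the optimal value with the same budget $k$, and that this is tight. With $t$ layers, the worst-case fraction of the value that is lost is $1/(2t+O(1))$. Our upper bounds come from polynomial-time algorithms that flatten any given HAG. In contrast, if aggregates may overlap, as max-pooling permits, then no fixed number of layers guarantees any positive fraction of the optimum.

## 1 Introduction

Hierarchical Aggregation, due to Jia et al. [1], avoids repeated work in a Graph Neural Network (GNN) by storing partial aggregates that several vertices need. These *intermediate nodes* may feed into one another, so they form layers that must be evaluated in sequence. The *value* of a HAG is the number of operations it saves.

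Porter and Wootters [2] introduced the single-layer version of the problem and analyzed it through hypergraph matchings. On their three datasets, allowing more layers improved the greedy algorithm by less than 5% on average. This suggests a structural question that, to our knowledge, has not been asked: *how much of the optimal value can always be obtained with $t$ layers, without increasing the node budget?*

We obtain the following results.

1. We show that any HAG can be flattened to $t$ layers, without adding nodes, so that a $t/(t+1)$ fraction of its value remains (Theorem 9). For $t=1$ this is best possible for every in-degree $d$. The closest earlier result we know concerns strings. The EvenOdd algorithm of Kozma and Voderholzer [3] obtains half of the utility of an optimal pair encoding by merging only adjacent input symbols. That objective does not charge for creating a node.

2. We determine the worst-case loss for $t$ layers, including its leading constant. For $t\ge31$ and every $d$, it lies between $1/(2t+1)$ and $1/(2t-8)$ (Theorem 11). The lower bound adapts Snir's size–depth trade-off for prefix circuits [4, 5], and our main work is to show that no graph is substantially worse than prefixes. General balancing theorems, such as that of Ganardi, Jeż and Lohrey [6], do not give this. They multiply the size by a constant, which breaks the budget and can erase all of the savings.

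3. We show that these results depend on the requirement that every input be aggregated exactly once. Without it, $T$ layers can be better than $t$ layers by a factor of $(2^T-2)/4^t$ (Theorem 15). The two settings correspond to SUM and OR circuits, whose sizes are compared in [7, 8].

Our approach is to replace each intermediate node by a short list of shallow nodes. Both the value lost and the budget used turn out to be linear functions of the list lengths, and we control them together by rounding a linear program.

Section 2 fixes notation, and Section 3 develops the list framework and the first algorithm. Section 4 proves the main theorem. Section 5 treats overlapping aggregates.

## 2 Preliminaries and Problem Definition

### 2.1 HAG Computation Graphs

Fix an integer $d\ge2$, and write $[n]=\{1,\dots,n\}$. Given a directed graph $G=(V,E)$, take two copies $L$ and $R$ of $V$, whose elements we call *sources* and *receivers*. A receiver $r$ requests the set $N(r)\subseteq L$ of its in-neighbors in $G$.

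**Definition 1** ($d$-HAG [1, 2]). A *$d$-HAG* for $G$ is a directed acyclic graph $H$ on $L\cup M\cup R$ with the following properties.

- No edge enters $L$ or leaves $R$.
- Every *intermediate node* $v\in M$ has exactly $d$ in-neighbors.
- The number of paths from $x\in L$ to $r\in R$ is one if $x\in N(r)$, and zero otherwise.

Writing $\mathrm{in}(r)$ for the set of in-neighbors of $r$ in $H$, the *value* of $H$ is
$$\mathrm{value}(H)=\sum_{r\in R}\big(|N(r)|-|\mathrm{in}(r)|\big)-(d-1)|M|.$$

This is the cost saved when aggregating $a$ items costs $a-1$. We use the normalization $\mathrm{val}(H)=\mathrm{value}(H)/(d-1)$.

We discard intermediate nodes that reach no receiver. After that, there is at most one path between any two nodes. We allow two nodes to compute the same aggregate. This changes none of the optima below, since the deeper one can be replaced by the other.

The *children* of $v\in M$ are its in-neighbors. Its *parents* are its out-neighbors in $M$, and $o(v)$ is the number of its parents. For $v\in L\cup M$, the set of sources with a path to $v$ is $\mathrm{cover}(v)$. A source covers itself.

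**Definition 2** (Depth, size and usage). The *depth* of $v\in L\cup M$ is the length of a longest path ending at $v$. Its *size* is $s(v)=(|\mathrm{cover}(v)|-1)/(d-1)$. Its *usage* $u(v)$ is the number of receivers that it reaches. We say that $H$ is a *$t$-layer* HAG if every intermediate node has depth at most $t$.

Sources have size zero. The children of an intermediate node have disjoint covers, so
$$s(v)=1+\sum_{c\text{ child of }v}s(c).\tag{1}$$
In particular, the depth of a node is at most its size.

**Observation 3.** $\mathrm{val}(H)=\sum_{v\in M}(u(v)-1)$.

*Proof.* The nodes of $L\cup M$ that reach $r$ form a $d$-ary forest with $|\mathrm{in}(r)|$ roots and $|N(r)|$ leaves. This forest has $(|N(r)|-|\mathrm{in}(r)|)/(d-1)$ intermediate nodes. Summing over $r$ gives $\sum_{v\in M} u(v)$. ∎

We can *delete* an intermediate node with no parents by joining its children directly to its receivers. The result is a $d$-HAG in which every remaining node has the same depth, size and usage as before.

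### 2.2 The Loss from Bounded Depth

**Definition 4.** Let $\mathrm{OPT}(G,k)$ be the largest value of a $d$-HAG for $G$ with $|M|\le k$. Let $\mathrm{OPT}_t(G,k)$ be the same maximum over $t$-layer $d$-HAGs. The *worst-case loss* is
$$\varepsilon_d(t)=\sup_{G,k:\ \mathrm{OPT}(G,k)>0}\left(1-\frac{\mathrm{OPT}_t(G,k)}{\mathrm{OPT}(G,k)}\right).$$

Thus $\mathrm{OPT}$ and $\mathrm{OPT}_1$ are the optima of the $d$-HAG problem and the single-layer $d$-HAG problem of [2].

## 3 Regrouping Algorithms

Both of our algorithms have the following form.

**Definition 5** (Regrouping). A *regrouping* of $H$ is a graph $H'$ built as follows. Each $v\in L\cup M$ is assigned a list $\Lambda(v)$ of nodes of $H'$, called *items*.

1. For a source $x$, set $\Lambda(x)=(x)$.
2. Process $M$ with children before parents. At $v$, concatenate copies of the lists of its children and perform some number $n(v)\ge0$ of *merges*. A merge replaces $d$ items by a new intermediate node that has them as children. The resulting list is $\Lambda(v)$.
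3. Give each receiver $r$ an edge from every item of $\Lambda(v)$, for every in-neighbor $v$ of $r$ in $H$.

The *deficiency* of $v$ is $\delta(v)=(|\Lambda(v)|-1)/(d-1)$.

The covers of the items of $\Lambda(v)$ partition $\mathrm{cover}(v)$, so $H'$ is a $d$-HAG for $G$. Counting items gives
$$n(v)=1+\sum_{c\text{ child of }v}\delta(c)-\delta(v).\tag{2}$$
For a function $\varphi:M\to\mathbb R$, define
$$\partial\varphi(v)=\varphi(v)-\sum_{p\text{ parent of }v}\varphi(p).$$

**Lemma 6.** *Let $H'$ be a regrouping of $H$. All sums below are over $v\in M$.*

*(a) Every node created at $v$ has usage $u(v)$ in $H'$.*

*(b) $H'$ has $|M|+\sum_v\delta(v)(o(v)-1)$ intermediate nodes.*

*(c) $\mathrm{val}(H)-\mathrm{val}(H')=\sum_v\delta(v)\,\partial(u-1)(v)$.*

*(d) If $0\le\mu\le\min_v u(v)$, then $\partial(u-\mu)\ge0$ and*
$$\sum_v s(v)\,\partial(u-\mu)(v)=\sum_v(u(v)-\mu).$$

*Proof.* Allow paths of length zero. By induction on the processing order, a node created at $v$ reaches an item of $\Lambda(w)$ if and only if $v$ reaches $w$ in $H$. This gives (a).

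Multiply (2) and (1) by $\varphi(v)$ and sum over $v$. Since $\delta$ and $s$ vanish on sources, we get
$$\sum_v n(v)\varphi(v)=\sum_v\varphi(v)-\sum_v\delta(v)\,\partial\varphi(v),\qquad \sum_v\varphi(v)=\sum_v s(v)\,\partial\varphi(v).\tag{3}$$
Taking $\varphi=1$ gives (b). Taking $\varphi=u-1$ gives (c), by (a) and Observation 3. Taking $\varphi=u-\mu$ gives the identity in (d).

It remains to check the sign in (d). If $o(v)=0$, then $\partial(u-\mu)(v)=u(v)-\mu\ge0$. Otherwise,
$$\partial(u-\mu)(v)=\Big(u(v)-\sum_{p\text{ parent of }v}u(p)\Big)+\mu\,(o(v)-1).$$
The second term is nonnegative. So is the first, because uniqueness of paths forces distinct parents of $v$ to reach disjoint sets of receivers. ∎

By (c) and (d), we lose at most a $1/m$ fraction of the value if $\delta\le s/m$ everywhere. We next decide where to cut $H$ in order to meet this condition.

**Definition 7.** Fix an integer $m\ge2$. Set $\rho=f=0$ on sources. For $v\in M$, order its children $c_1,\dots,c_d$ so that $\rho(c_1)\ge\dots\ge\rho(c_d)$.

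- If $\rho(c_1)\le m-2$, call $v$ *ordinary*, and set $\rho(v)=1+\sum_i\rho(c_i)$ and $f(v)=\sum_i f(c_i)$.
- Otherwise call $v$ a *cut node*, and set $\rho(v)=\rho(c_d)$ and $f(v)=1+\sum_i f(c_i)$.

Here $f(v)$ counts the cuts at or below $v$, and $\rho(v)$ is the size of the piece that is still being assembled.

**Observation 8.** $m f(v)+\rho(v)\le s(v)$ *for all $v\in L\cup M$.*

*Proof.* We use induction and (1). Sources and ordinary nodes are immediate. At a cut node we have $m\le1+\rho(c_1)$, so
$$mf(v)+\rho(v)\le 1+\rho(c_1)+\rho(c_d)+m\sum_i f(c_i)\le1+\sum_i s(c_i)=s(v).\qquad∎$$

**Theorem 9.** *Given a $d$-HAG $H$ and $t\ge1$, one can find in polynomial time a $t$-layer $d$-HAG $H'$ for the same graph, with no more intermediate nodes than $H$, such that*
$$\mathrm{value}(H')\ge\frac{t}{t+1}\,\mathrm{value}(H).$$

*Proof.* Take $m=t+1$. Each list $\Lambda(v)$ will consist of one *live* item, of size $\rho(v)$, and $(d-1)f(v)$ *frozen* items. Frozen items are passed on without being merged.

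At an ordinary node, merge the live items of the $d$ children. Each has size, and hence depth, at most $m-2=t-1$. The new node therefore has depth at most $t$. At a cut node, make no merge. Keep the live item of $c_d$ live, and freeze the other $d-1$.

Since $n(v)\le1$, the number of nodes does not grow. Since $\delta=f\le s/m$, Lemma 6(c) and Lemma 6(d) with $\mu=1$ give $\mathrm{val}(H)-\mathrm{val}(H')\le\mathrm{val}(H)/m$. ∎

**Remark 10.** Any $\alpha$-approximation for the single-layer problem is therefore an $\alpha/2$-approximation for the unrestricted problem. The same holds for the objective $\widetilde{\mathrm{value}}(H)=\mathrm{value}(H)+(d-1)|M|$ studied in [2]. To see this, use (3) with $\varphi=u$ and Lemma 6(d) with $\mu=0$.

## 4 Tight Guarantees for $t$-Layer HAGs

### 4.1 The worst-case loss

A node of depth $t$ can cover $d^t$ sources, so one might expect the loss to decay exponentially in $t$. Our main theorem shows that the loss in Theorem 9 can asymptotically be halved, and that no further improvement is possible.

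**Theorem 11.** *Let $d\ge2$.*

*(a) For every $t\ge1$,*
$$\varepsilon_d(t)\ge\frac{t}{2t^2+t-1}>\frac1{2t+1}.$$
*This holds even if the $t$-layer HAG is given an unlimited budget.*

*(b) For every $t\ge31$,*
$$\varepsilon_d(t)\le\frac1{2t-8}.$$
*Moreover, any $d$-HAG with at most $k$ intermediate nodes can be converted in polynomial time into a $t$-layer one with at most $k$ intermediate nodes, losing at most this fraction of its value.*

Together with Theorem 9, this gives
$$\varepsilon_d(1)=\frac12\qquad\text{and}\qquad\varepsilon_d(t)=\frac1{2t+O(1)},$$
where the implied constant is independent of $d$.

To see the idea behind (b), consider a chain of nodes of sizes $1,2,\dots,m-1$. The algorithm of Theorem 9 spends a layer on each of them and gives each deficiency zero. However, Lemma 6 allows the node of size $j$ a deficiency of $j/m$ on average. So with frequency $j/m$, we can leave the main item alone and collect the new inputs beside it. We merge these into the main item only at the remaining sizes, which we call *checkpoints*. There are about $\sum_j(1-j/m)\approx m/2$ checkpoints, and each costs one layer.

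Building side blocks along a spine is familiar from parallel prefix circuits [4, 5, 9]. In a general HAG there is a further difficulty. The postponed merges are repeated at every parent of a node, which may exceed the budget. We choose the checkpoints to control three linear quantities at once, and then remove some of the least-used nodes. The details are in Section 4.3.

### 4.2 Prefixes need many layers

The argument here follows Snir's bound [4]. We modify it to handle in-degree $d$ and the fact that work done at receivers does not count toward the depth.

*Proof of Theorem 11(a).* Take $1+2t(d-1)$ ordered sources, and let $S_j$ consist of the first $1+j(d-1)$ of them. For $2\le j\le2t-1$, one receiver $r_j$ requests $S_j$. Two further receivers request $S_{2t}$. There are no other requests.

Consider any $d$-HAG $H$ for this graph. For these receivers, put $e(r)=(|\mathrm{in}(r)|-1)/(d-1)$. A receiver requesting $S_j$ is reached by exactly $j-e(r)$ intermediate nodes, so $e(r)$ is a nonnegative integer. By Definition 1,
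$$\mathrm{val}(H)=(2t^2+t-1)+2t-C(H),\qquad\text{where }C(H)=|M|+\sum_r e(r).$$
The chain of $k=2t$ nodes with covers $S_1,\dots,S_{2t}$ has $C=2t$. It therefore suffices to show that $C(H)\ge3t$ for every $t$-layer $H$.

Of the two receivers requesting $S_{2t}$, let $r^*$ have the smaller $e(r)$, and write $e^*=e(r^*)$. These two receivers and the intermediate nodes reaching $r^*$ contribute at least $2e^*+(2t-e^*)=2t+e^*$ to $C(H)$.

Let $J$ be the set of $j\in\{2,\dots,2t\}$ such that a node with cover $S_j$ reaches $r^*$. All such nodes lie on the unique path from the first source to $r^*$, so their depths are distinct. Each covers more than $d$ sources, so its depth is at least 2. Hence $|J|\le t-1$.

Now take $j\in\{2,\dots,2t-1\}\setminus J$. Either $e(r_j)\ge1$, or the only in-neighbor of $r_j$ is a node with cover $S_j$, which does not reach $r^*$. In both cases we find one more unit of $C(H)$. Finally, if $2t\notin J$ then $e^*\ge1$. Altogether,
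$$C(H)\ge2t+|\{2,\dots,2t\}\setminus J|\ge 2t+(2t-1)-(t-1)=3t.\qquad∎$$

### 4.3 Proof of Theorem 11(b)

Throughout this section, $t\ge31$ and $m=2t-8\ge54$. The functions $\rho$ and $f$ are those of Definition 7 for this $m$.

**Definition 12.** For a set of checkpoints $X\subseteq[m-2]$, define $\lambda(j)=|X\cap[j]|$ for $0\le j\le m-2$, and $\lambda(j)=t$ for $j\ge m-1$. We call $X$ *admissible* if $|X|\le t-2$ and, for all $0\le j<j'\le m-2$,
$$\lambda(j')\le\lambda(j)+1\quad\Longrightarrow\quad j'-j-1\le\lambda(j).\tag{4}$$

Given an admissible $X$, we regroup using Algorithm 1. As before, frozen items are passed on unchanged. The live part of a list is now either *closed*, consisting of one item, or *open*, consisting of $d$ items. To *close* a live part is to merge its items if it is open. One live item is designated as the *main item*, and in a closed part this is the only item. The list of a source is a closed live part.

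> **Algorithm 1: Regrouping with checkpoints $X$.**
>
> Process each $v\in M$ as follows, working on copies of the lists of $c_1,\dots,c_d$. Put $\ell=\lambda(\rho(c_1))$ and $\ell'=\lambda(\rho(v))$.
>
> 1. **If $v$ is a cut node:** close and freeze the live parts of $c_1,\dots,c_{d-1}$. Inherit the live part and main item of $c_d$.
> 2. **If $v$ is ordinary and $\ell'\ge\ell+2$:** close the live part of every child, and merge the resulting $d$ items.
> 3. **If $v$ is ordinary and $\ell'\le\ell+1$:** keep the main item of $c_1$ as the main item. Merge the other live items of the children arbitrarily until $d-1$ of them remain. Together with the main item, these form an open live part. If $\ell'=\ell+1$, close it.
> 4. **Afterwards, if $v$ has no parent:** close its live part.

Step 3 is possible because the number of other live items is a positive multiple of $d-1$.

**Lemma 13.** *For admissible $X$, Algorithm 1 produces a $t$-layer regrouping with $\delta=f+\pi$, where $\pi(v)\in\{0,1\}$. If $\pi(v)=1$, then $v$ has a parent and $\rho(v)\in[m-2]\setminus X$.*

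*Proof.* By induction, $\Lambda(v)$ has $(d-1)f(v)$ frozen items, and its live part covers $1+(d-1)\rho(v)$ sources. So $\delta=f+\pi$, where $\pi(v)$ indicates that the live part is open.

We show that the following invariants hold just before step 4. Step 4 does not interfere with the induction, since no later node reads the list that it changes.

1. If the live part of $v$ is open, then $\rho(v)\in[m-2]\setminus X$.
2. Every live item of $v$ has depth at most $\lambda(\rho(v))$.
3. The size $\sigma$ of the main item satisfies $\lambda(\sigma)=\lambda(\rho(v))$.

These hold at sources, and a cut node inherits them from $c_d$. The first and third are automatic for a closed part. Note also that $\lambda$ is nondecreasing.

In step 2, the live items of all the children have depth at most $\ell$. Closing and then merging gives depth at most $\ell+2\le\ell'$.

In step 3, we have $\ell\le t-2$ because $v$ is ordinary. Hence $\ell'<t$, and so $\rho(v)\le m-2$. The size $\sigma$ of the main item of $c_1$ satisfies $\sigma\le\rho(c_1)<\rho(v)$ and $\lambda(\sigma)=\ell$. The other $d-1$ items together cover $(d-1)(\rho(v)-\sigma)$ sources. Their sizes therefore sum to $\rho(v)-\sigma-1$, which is at most $\ell$ by (4). Since depth is at most size, all $d$ items have depth at most $\ell$.

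If $\ell'=\ell+1$, closing the part gives depth at most $\ell'$. If $\ell'=\ell$, then $X$ contains no element of $(\rho(c_1),\rho(v)]$, so $\rho(v)\notin X$. In both cases the invariants hold.

Finally, by the first two invariants, closing a part in step 1 or step 4 creates a node of depth at most $|X|+1\le t-1$. Thus no created node has depth greater than $t$. ∎

Next we choose the checkpoints. We use the standard principle that a few side constraints create only a few fractional pieces at a vertex of a linear program (see, e.g., [10]).

**Lemma 14.** *Given $w_1,w_2,w_3:[m-2]\to\mathbb Z_{\ge0}$, one can find in polynomial time an admissible $X$ such that*
$$\sum_{j\in[m-2]\setminus X}w_q(j)\le\frac1m\sum_{j\in[m-2]}j\,w_q(j)\qquad\text{for }q=1,2,3.$$

*Proof.* Set
$$x_1=x_2=1,\qquad x_j=1-\frac jm\quad(3\le j\le m-1),\qquad x_m=\frac12-\frac3m,$$
and let $D_j=x_1+\dots+x_j$. Then $D_0=0$ and $D_m=m/2$ are integers.

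For $y=(y_0,\dots,y_m)$, write $z_j=y_j-y_{j-1}$ and $W_q(y)=\sum_{j\in[m-2]}w_q(j)(1-z_j)$. Consider the polytope given by
$$\lfloor D_j\rfloor\le y_j\le\lceil D_j\rceil,\qquad 0\le z_j\le1,\qquad W_1(y)=W_1(D),\qquad W_2(y)=W_2(D).$$
It contains $D$. Let $y$ be a vertex minimizing $W_3$, and put $X=\{j\in[m-2]:z_j>0\}$. For each $q$,
$$\sum_{j\in[m-2]\setminus X}w_q(j)\le W_q(y)\le W_q(D)\le\frac1m\sum_j j\,w_q(j).$$
It remains to show that $X$ is admissible.

We first bound $|X|$. Split $\{0,\dots,m\}$ into intervals by separating $j-1$ from $j$ whenever $z_j$ is not an integer. On each interval, all the $y_j$ have the same fractional part. Call the interval *fractional* if this part is nonzero. The first and last intervals are not fractional.

Shifting $y$ on each fractional interval by a small constant, of either sign, preserves all the inequalities. If there were three fractional intervals, some nonzero combination of shifts would also preserve both equalities, and $y$ would not be a vertex. So there are at most two.

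A maximal run of $g$ consecutive fractional intervals borders $g+1$ non-integer values $z_j$, and these sum to a positive integer. Rounding them all up to 1 adds at most $g$ to their sum. Every non-integer $z_j$ belongs to such a run. Therefore
$$|X|\le\sum_{j=1}^m\lceil z_j\rceil\le\frac m2+2=t-2.$$

We now verify (4). Fix $j$, put $h=\lambda(j)+2$, and suppose that $j+h\le m-2$. It suffices to prove that $\lambda(j+h)\ge\lambda(j)+2$. We use the inequality $\lambda(b)-\lambda(a)\ge y_b-y_a$, valid for $0\le a\le b\le m-2$.

We have $\lambda(1)=1$, $\lambda(2)=2$ and $\lambda(4)\ge\lfloor4-7/m\rfloor=3$. This settles $j=0$ and $j=1$.

For $j\ge2$ we have $h\ge4$. Also $D_j\ge j/2$, so $h\ge\lfloor D_j\rfloor+2>j/2+1$, that is, $j<2h-2$. If $h\le m/3$, then
$$D_{j+h}-D_j=h\Big(1-\frac{2j+h+1}{2m}\Big)\ge h\Big(1-\frac{5h}{2m}\Big)\ge\min\Big\{4-\frac{40}m,\ \frac m{18}\Big\}\ge3,$$
where the second inequality uses concavity on $[4,m/3]$. If $h>m/3$, then $D_{j+h}-D_j$ is a sum of $h$ distinct positive multiples of $1/m$, so it is at least $h^2/(2m)\ge m/18\ge3$. In either case,
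$$\lambda(j+h)-\lambda(j)\ge y_{j+h}-y_j>D_{j+h}-D_j-2\ge1.$$
The left side is an integer, so it is at least 2. ∎

We can now combine the two lemmas and enforce the budget.

*Proof of Theorem 11(b).* Let $H$ have $K\le k$ intermediate nodes. We may assume $K\ge1$. The usage of a node is at least that of each of its parents. So we can order the nodes $v_1,\dots,v_K$ by nonincreasing usage, with children before parents.

Let $H_i$ be obtained by deleting $v_K,\dots,v_{i+1}$ in this order, and let $M_i=\{v_1,\dots,v_i\}$. The deletions do not change $s$, $u$, $\rho$ or $f$ on $M_i$. For $v\in M_i$, let $o_i(v)$ be its number of parents in $H_i$, and define
$$\bar\delta_i(v)=\begin{cases}f(v)+\rho(v)/m&\text{if }o_i(v)\ge1,\\ f(v)&\text{if }o_i(v)=0,\end{cases}\qquad B_i=i+\sum_{v\in M_i}\bar\delta_i(v)\,(o_i(v)-1).$$
We have $B_0=0$, and $\bar\delta_i\le s/m$ by Observation 8.

Choose an index $i$ and a threshold $\mu$ as follows.

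- If $B_K\le k$, let $i=K$ and $\mu=1$.
- Otherwise, let $i$ be the least index with $B_i>k$, and let $\mu=u(v_i)$.

In both cases $u\ge\mu\ge1$ on $M_i$, and Observation 3 gives
$$\mathrm{val}(H)-\mathrm{val}(H_i)\le(\mu-1)(k-i).\tag{5}$$

From now on, $\partial$ refers to $H_i$. Define three nonnegative integer functions on $M_i$, where $o_{i-1}(v_i)$ is taken to be zero:
$$g_1=\mathbf 1[o_i\ge1]\cdot\partial(u-1),\qquad g_2=\max\{o_i-1,0\},\qquad g_3=\max\{o_{i-1}-1,0\}.$$
Apply Lemma 14 with $w_q(j)=\sum_{v\in M_i:\,\rho(v)=j}g_q(v)$. Run Algorithm 1 on $H_i$ with the resulting $X$, in the order $v_1,\dots,v_i$, and call the output $H'$. By Lemmas 13 and 14, $H'$ is a $t$-layer HAG and
$$\sum_{v\in M_i}\pi(v)g_q(v)\le\frac1m\sum_{v\in M_i}\rho(v)g_q(v)\qquad\text{for }q=1,2,3.\tag{6}$$

Recall that $\pi$ vanishes on nodes without parents. Lemma 6(c) and (6) with $q=1$ therefore give
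$$\mathrm{val}(H_i)-\mathrm{val}(H')\le\sum_{v\in M_i}\bar\delta_i(v)\,\partial(u-1)(v).\tag{7}$$
Lemma 6(b) and (6) with $q=2$ show that $H'$ has at most $B_i$ intermediate nodes. Summing (2) over $M_{i-1}$ and using (6) with $q=3$, the number of nodes created before $v_i$ is processed is
$$i-1+\sum_{v\in M_{i-1}}(f(v)+\pi(v))(o_{i-1}(v)-1)\le B_{i-1}.$$

Delete nodes of $H'$ in reverse order of creation until at most $k$ remain. Each has no parent when it is deleted, so the result $H''$ is a $t$-layer $d$-HAG within the budget.

If $B_K\le k$, nothing is deleted. Otherwise, at most $B_i-k$ nodes are deleted. Since $B_{i-1}\le k$, all of them were created at $v_i$, so they have usage $\mu$ by Lemma 6(a). In both cases,
$$\mathrm{val}(H')-\mathrm{val}(H'')\le(\mu-1)(B_i-k).\tag{8}$$

Adding (5), (7) and (8), we obtain
$$\begin{aligned}
\mathrm{val}(H)-\mathrm{val}(H'')&\le\sum_{v\in M_i}\bar\delta_i(v)\,\partial(u-1)(v)+(\mu-1)(B_i-i)\\
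&=\sum_{v\in M_i}\bar\delta_i(v)\,\partial(u-\mu)(v)\\
&\le\frac1m\sum_{v\in M_i}(u(v)-\mu)\\
&\le\frac{\mathrm{val}(H)}m.
\end{aligned}$$
The second line uses the definition of $B_i$ and the identity $\partial(u-\mu)=\partial(u-1)+(\mu-1)(o_i-1)$. The third uses $\bar\delta_i\le s/m$ and Lemma 6(d).

Every list has at most $|V|$ items, and we solve a single linear program with $O(t)$ variables. We may assume $t<K$, since otherwise $H$ itself is a $t$-layer HAG. So the construction runs in polynomial time. ∎

## 5 Overlapping Aggregates

When the aggregation function is a maximum, it is harmless to include an input twice. Define an *overlapping* $d$-HAG as in Definition 1, except that each $x\in N(r)$ may have any positive number of paths to $r$. Value, covers and layers are defined as before. In this model there is no analogue of Theorem 9.

**Theorem 15.** *For every $T\ge2$, there are a graph $G$ and a budget $k\ge1$ with the following properties.*

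*(a) Some $T$-layer overlapping 2-HAG with $k$ intermediate nodes has value at least $(2^T-2)k/2$.*

*(b) For every $t\ge1$, every $t$-layer overlapping 2-HAG with at most $k$ intermediate nodes has value at most $4^tk/2$.*

The idea is to build sets of $2^T$ sources that are useful to many receivers, but to each one mainly because of a different pair of sources. A deep node contains all of these pairs, while a shallow node contains few. We arrange this using cosets in a group of Heisenberg type.

Let $n=2^T$, and let $p\ge n^2$ be a prime. Let $I$ be the set of *cells* $(i,e)$, where $e$ is a two-element subset of $[n]$ and $i\in[n]\setminus e$. We call $i$ the row and $e$ the column of the cell. Define a bilinear map $\beta:\mathbb F_p^I\times\mathbb F_p^I\to\mathbb F_p^{I\times I}$ by
$$\beta(z,z')_{\alpha,\alpha'}=\begin{cases}z_\alpha z'_{\alpha'}&\text{if }\alpha\text{ and }\alpha'\text{ differ in both row and column},\\0&\text{otherwise.}\end{cases}$$
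By bilinearity, $Q=\mathbb F_p^I\times\mathbb F_p^{I\times I}$ is a group under
$$(z,\omega)(z',\omega')=(z+z',\ \omega+\omega'+\beta(z,z')).$$

Let $A_i$ consist of the elements $(z,0)$ with $z$ supported on row $i$. Let $C_e$ consist of those with $z$ supported on column $e$. These are subgroups, because $\beta$ vanishes within a row and within a column. Distinct row subgroups intersect trivially, and so do distinct column subgroups. The order of $A_i\cap C_e$ is 1 if $i\in e$, and $p$ otherwise.

The graph $G$ has a vertex for each left coset of each $A_i$ and of each $C_e$. There is an edge from $gA_i$ to $g'C_e$ whenever the two cosets intersect. In that case, we call the source $gA_i$ *private* for the receiver $g'C_e$ if $i\in e$. Thus the receiver $g'C_e$ requests $2|C_e|$ private sources and $(n-2)|C_e|/p$ others.

**Lemma 16.** *Two distinct sources are both private for at most one receiver.*

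*Proof.* Suppose that distinct cosets $x,x'$ of $A_i,A_{i'}$ are both private for distinct cosets $r,r'$ of $C_e,C_{e'}$. Then $i,i'\in e\cap e'$. Pick elements
$$h_1\in r\cap x,\qquad h_2\in r\cap x',\qquad h_3\in r'\cap x',\qquad h_4\in r'\cap x,$$
and put
$$c=h_1^{-1}h_2\in C_e,\quad a'=h_2^{-1}h_3\in A_{i'},\quad c'=h_3^{-1}h_4\in C_{e'},\quad a=h_4^{-1}h_1\in A_i.$$
Then $ca'c'a=1$. No cell lies both in one of the rows $i,i'$ and in one of the columns $e,e'$. Comparing first coordinates therefore gives $a'=a^{-1}$ and $c'=c^{-1}$. It follows that $a$ and $c$ commute.

Write $a=(z,0)$ and $c=(z',0)$, and suppose that $z_\alpha\ne0$ and $z'_{\alpha'}\ne0$. Since $i\in e$, the cells $\alpha$ and $\alpha'$ differ in both row and column. Then $\beta(z,z')_{\alpha,\alpha'}\ne0$, while $\beta(z',z)_{\alpha,\alpha'}=0$. This contradicts $ac=ca$. Hence $a=1$ or $c=1$.

If $a=1$, then $r$ and $r'$ intersect, so $e\ne e'$ and $c\in C_e\cap C_{e'}=\{1\}$. If $c=1$, then $x$ and $x'$ intersect, so $i\ne i'$ and $a\in A_i\cap A_{i'}=\{1\}$. Each case implies the other, so both $e\ne e'$ and $i\ne i'$. But $i\ne i'$ forces $e=\{i,i'\}=e'$, a contradiction. ∎

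*Proof of Theorem 15.* Let $k=(n-1)|Q|$.

For (a), build for each $g\in Q$ a complete binary tree of depth $T$ on the sources $gA_1,\dots,gA_n$. Join its root to every receiver $gC_e$. This gives an overlapping 2-HAG with $k$ intermediate nodes. A receiver that is a coset of $C_e$ now has $|C_e|$ in-neighbors, in place of at least $2|C_e|$. For each $e$ there are $|Q|/|C_e|$ such receivers. So the value is at least
$$\binom n2|Q|-k=\frac{(n-2)k}2.$$

For (b), take any $t$-layer overlapping 2-HAG with $|M|\le k$. The total number of non-private requests is $\binom n2(n-2)|Q|/p\le k/2$. Let $b_r(v)$ be the number of sources in $\mathrm{cover}(v)$ that are private for $r$. Every private source of $r$ is covered by some $v\in\mathrm{in}(r)$, so the value is at most
$$\frac k2+\sum_r\sum_{v\in\mathrm{in}(r)}(b_r(v)-1)\le\frac k2+\sum_{v\in M}\sum_r\binom{b_r(v)}2\le\frac k2+k\binom{2^t}2\le\frac{4^tk}2.$$
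The middle inequality uses Lemma 16 and the bound $|\mathrm{cover}(v)|\le2^t$. ∎

To summarize, when every input is aggregated exactly once, one layer guarantees exactly half of the optimal value. Guaranteeing a $1-\varepsilon$ fraction takes $1/(2\varepsilon)+O(1)$ layers, for every in-degree. When overlaps are allowed, no fixed number of layers guarantees a positive fraction.

The exact loss for each fixed $t\ge2$ remains open. For example, our bounds give $2/9\le\varepsilon_d(2)\le1/3$. It would also be interesting to know whether $1/\varepsilon_d(t)=2t+1-o(1)$, which would make prefixes the worst case even in the additive term.
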